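# A short proof of the sources-based overfitting bound for empirical risk minimization

Claude

*Autonomous unpublished manuscript*

The splitting and connectivity bound of Vorontsov and Ivahnenko (2011) for empirical risk minimization (ERM) is

$$Q_\varepsilon(\mu,\mathbb X)\leqslant\sum_{a\in A}\frac{C_{L-u-q}^{\ell-u}}{C_L^\ell}\,\mathcal H_{L-u-q}^{\ell-u,\;m-q}\Big(\tfrac{\ell}{L}(m-\varepsilon k)\Big),\tag{1}$$

where $m$, $u$ and $q$ are the number of errors, the upper connectivity and the inferiority of the classifier $a$. Theorem 2 of the source paper extends (1) by comparing each classifier with a source of the SC-graph. This note proves that theorem, for an ERM with arbitrary tie-breaking, by one extremal choice and one count. No earlier result is used.

## 1 Sources-based bound for an arbitrary ERM

**Notation.** Let $\mathbb X$ consist of $L=\ell+k$ objects, with $\ell,k\geqslant1$. The training sample $X$ is a uniformly random $\ell$-element subset of $\mathbb X$. We identify a classifier with the set of objects on which it errs, so $A$ is a nonempty family of subsets of $\mathbb X$. A learning algorithm $\mu$ is an *ERM* if $\mu X$ always minimizes $|a\cap X|$ over $a\in A$. Put

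$$\delta(a,X)=\frac{|a\setminus X|}{k}-\frac{|a\cap X|}{\ell},\qquad Q_\varepsilon(\mu,\mathbb X)=\mathsf P\big[\delta(\mu X,X)\geqslant\varepsilon\big].$$

Since $|a\setminus X|=|a|-|a\cap X|$, the inequality $\delta(a,X)\geqslant\varepsilon$ is equivalent to

$$|a\cap X|\leqslant z_a,\qquad\text{where } z_a=\tfrac{\ell}{L}\big(|a|-\varepsilon k\big).$$

The SC-graph on $A$ has an edge from $a$ to $b$ when $b$ is $a$ with one object added. Its *sources* are the vertices with no incoming edge. The upper connectivity $u(a)$ and the inferiority $q(a)$ are the sizes of the sets

$$U_a=\{x\in\mathbb X\setminus a:\ a\cup\{x\}\in A\},\qquad V_a=\bigcup_{b\in A,\ b\subseteq a}(a\setminus b).$$

For two classifiers put $T_{ab}=\min(|a\setminus b|,|b\setminus a|)$. The hypergeometric distribution function is

$$\mathcal H_L^{\ell,m}(z)=\sum_{0\leqslant j\leqslant z}\frac{C_m^j\,C_{L-m}^{\ell-j}}{C_L^\ell}.$$

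A binomial coefficient $C_n^j$ is zero unless $0\leqslant j\leqslant n$, and a term with a zero binomial factor in front of $\mathcal H$ is read as zero.

**Statement of the bound.** We do not need to know when $\mu$ selects a given classifier. It is enough to find, for each sample, some classifier that overfits at least as much as $\mu X$ and satisfies conditions that are easy to count.

**Lemma 1** *Let $\mu$ be an ERM and $X$ a training sample. Among the classifiers with the same errors on $X$ as $\mu X$, let $a$ be one of largest size. Then*

$$\delta(a,X)\geqslant\delta(\mu X,X),\qquad U_a\subseteq X,\qquad |X\cap(a\setminus b)|\leqslant T_{ab}\ \text{ for all } b\in A.\tag{2}$$

The source paper states its theorem with $q=q(a)$, whereas its proof ends with $q=|a\setminus s|$, written there as $|A_{si}|$. These give different bounds. To obtain both, we leave $q$ free in a range that contains the two values.

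**Theorem 2** *Let $\mu$ be an ERM and $S$ a nonempty subset of $A$, for example the set of all sources. For each pair $a\in A$, $s\in S$ fix an integer $q_{as}$ with $0\leqslant q_{as}\leqslant|V_a\cup(a\setminus s)|$. Then*

$$Q_\varepsilon(\mu,\mathbb X)\leqslant\sum_{a\in A}\min_{s\in S}\left\{\sum_{t=0}^{T_{as}}\frac{C_q^t\,C_{L-u-q}^{\ell-u-t}}{C_L^\ell}\,\mathcal H_{L-u-q}^{\ell-u-t,\;m-q}\Big(\tfrac{\ell}{L}(m-\varepsilon k)-t\Big)\right\},\tag{3}$$

*with $m=|a|$, $u=u(a)$ and $q=q_{as}$.*

Both proofs are in the Appendix.

## 2 Comparison with earlier work

**Earlier proofs.** The only previous proof of the sources-based bound known to me is that of the source paper. It sorts the classifiers and specifies a pessimistic ERM with a second tie-break by index. It then characterizes the event $\mu X=a_i$ by a product of $|A|-1$ strict and weak inequalities, and relaxes this product in several steps. The final count and the passage from a pessimistic ERM to an arbitrary one are left to the reader.

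Here the extremal choice in Lemma 1 replaces the sorting, the tie-break, the characterization and its relaxation, and it applies directly to every ERM. The count is written out in full.

**Borrowed ideas.** The comparison with a source through $|X\cap(a\setminus s)|\leqslant|s\setminus a|$ is the source paper's. Counting samples that must contain some objects and avoid others is the method of generating and destroying sets (Vorontsov, 2010). The sets $U_a$ and $V_a$ come from the proof of (1), and the choice in Lemma 1 adapts the pessimistic ERM used there. The contribution of this note is the shorter route from these ideas to (3). Related accounts are Sokolov (2013) and Vorontsov, Frey and Sokolov (2013), whose full texts I have not consulted.

**The two versions of the bound.** Let $S$ be the set of all sources. With $q=q(a)$, the right-hand side of (3) equals that of (1). Indeed, the term $t=0$ is the summand of (1), the other terms are nonnegative, and every $a$ contains a source $s$, for which $T_{as}=0$.

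With $q=|a\setminus s|$ the bound can be larger or smaller than (1), as Table 1 shows. This is why Theorem 2 covers both.

| $A$ | $q=q(a)$ | $q=\lvert a\setminus s\rvert$ |
|---|---|---|
| $\{1\},\ \{2\},\ \{1,2\}$ | $7/10$ | $1$ |
| $\{1\},\ \{2,3,4,5\}$ | $1$ | $2/5$ |

Table 1: The right-hand side of (3) for $\mathbb X=\{1,\dots,5\}$, $\ell=3$, $\varepsilon=1/6$.

## 3 Appendix

### 3.1 Proof of the bound.

**Proof of Lemma 1.** The classifier $a$ has the same training errors as $\mu X$ and at least as many errors in total, so $\delta(a,X)\geqslant\delta(\mu X,X)$. If some $x\in U_a$ lay outside $X$, then $a\cup\{x\}$ would be a larger classifier with the same training errors. Hence $U_a\subseteq X$. Finally, $|a\cap X|=|\mu X\cap X|\leqslant|b\cap X|$ for every $b\in A$, and cancelling the common errors gives

$$|X\cap(a\setminus b)|\leqslant|X\cap(b\setminus a)|\leqslant|b\setminus a|.$$

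The left-hand side is also at most $|a\setminus b|$, so it is at most $T_{ab}$. ■

**Proof of Theorem 2.** For each $a\in A$ fix an $s$ attaining the minimum in (3) and a set $R_a\subseteq V_a\cup(a\setminus s)$ of size $q=q_{as}$. Let $E_a$ be the event

$$U_a\subseteq X,\qquad |X\cap R_a|\leqslant T_{as},\qquad |X\cap a|\leqslant z_a.$$

Suppose $\delta(\mu X,X)\geqslant\varepsilon$, and take $a$ from Lemma 1. The first two parts of (2) give $|X\cap a|\leqslant z_a$ and $U_a\subseteq X$. The third gives $X\cap V_a=\varnothing$, because $T_{ab}=0$ for $b\subseteq a$. With $b=s$ it then gives $|X\cap R_a|\leqslant T_{as}$. Thus $E_a$ occurs, and therefore

$$Q_\varepsilon(\mu,\mathbb X)\leqslant\sum_{a\in A}\mathsf P(E_a).$$

Since $R_a\subseteq a$ and $U_a\cap a=\varnothing$, the set $\mathbb X$ splits into $U_a$, $R_a$, $a\setminus R_a$ and the rest, of sizes $u$, $q$, $m-q$ and $L-u-m$. A sample lies in $E_a$ exactly when it takes all of the first part, $t\leqslant T_{as}$ objects of the second, $j\leqslant z_a-t$ of the third, and its remaining $\ell-u-t-j$ objects from the fourth. Hence

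$$\mathsf P(E_a)=\sum_{t=0}^{T_{as}}\frac{C_q^t}{C_L^\ell}\sum_{0\leqslant j\leqslant z_a-t}C_{m-q}^{j}\,C_{L-u-m}^{\ell-u-t-j}.$$

By the definition of $\mathcal H$, the inner sum equals $C_{L-u-q}^{\ell-u-t}\,\mathcal H_{L-u-q}^{\ell-u-t,\;m-q}(z_a-t)$. So $\mathsf P(E_a)$ is the summand of (3) corresponding to $a$. ■

## References

Source paper. Untitled manuscript with sections *Sources-based bound*, *Overfitting bounds estimation with random walks* and *Compositions of linear classifiers*. Theorem 2 and Section 4.1.

E. A. Sokolov. Computable combinatorial bounds on generalization ability (in Russian). Talk slides, Math-Net.Ru, 21 September 2013.

K. V. Vorontsov. Exact combinatorial bounds on the probability of overfitting for empirical risk minimization. *Pattern Recognition and Image Analysis*, 20(3), 2010. doi:10.1134/S105466181003003X.

K. V. Vorontsov, A. I. Frey and E. A. Sokolov. Computable combinatorial overfitting bounds. *Machine Learning and Data Analysis*, 1(6), 2013.

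K. V. Vorontsov and A. A. Ivahnenko. Tight combinatorial generalization bounds for threshold conjunction rules. *4th Int. Conf. on Pattern Recognition and Machine Intelligence (PReMI'11)*, 2011.
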